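\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Short Proofs for Matrix Completion from\\ Non-Uniformly Sampled Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the algorithm of Wan, Yi and Zhang, which completes a
matrix from a few full columns and a few entries of every other column. We derive
their exact recovery theorem from one expectation identity and Markov's
inequality, and the constant $7$ in both sample sizes becomes $1$. The proof uses
no matrix concentration and does not track the growth of a random span. For a
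low-rank matrix with Gaussian noise, we derive their additive error bound from two
short lemmas in place of ten, and with fewer observed entries. Both proofs are
self-contained.
\end{abstract}

\section{Introduction}
Matrix completion asks for an unknown matrix $M\in\R^{m\times n}$, $m\le n$, given
some of its entries. The classical theory spreads the observations uniformly over
the matrix \citep{CR09,Recht11}. \citet{WYZ18} study a different pattern, in which
$d$ random columns are seen in full and $s$ random entries are seen in each other
column. Their algorithm estimates the column space from the full columns and fits
the others by least squares. Their main theorem says that an incoherent matrix of
rank $r$ is recovered exactly from $O(rn\ln n)$ entries. A second theorem bounds
the error under Gaussian noise.

We give simpler proofs of both theorems, based on two observations.
\begin{enumerate}
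\item Exact recovery only requires certain sampled vectors to span $\R^r$. To each
vector we attach a contraction that fixes its orthogonal complement. The expected
squared Frobenius norm of the product of the sampled contractions can be computed
exactly, and it is exponentially small. If the vectors do not span, the product
fixes a unit vector, so its norm is at least $1$.
\item With noise, the main difficulty is to show that the estimated column space
and the residuals are incoherent. This follows from symmetry: the law of $M$ is
invariant under rotations that fix the signal, and the estimated space rotates
with $M$. One sampling inequality then handles both stages of the algorithm.
\end{enumerate}

\section{Related Work}
This section describes the earlier proofs and the ideas that we borrow.

\medskip\noindent\textbf{Matrix Completion}\quad
\citet{WYZ18} prove exact recovery by bounding the smallest eigenvalues of two
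sampled Gram matrices with the matrix Chernoff inequality of \citet{Tropp12},
which rests on Lieb's concavity theorem. The same spanning question arises for
exact CUR decompositions \citep{HH20} and for matroids \citep{Karger98}.

The closest elementary work is recent. \citet[Sections 3 and 18.2]{Hariri26} gives
a direct span argument for sampled rows and columns, and a comparison with coupon
collection. \citet[Eq.~(2)]{Yan26} record that every subspace of an incoherent
space has large support relative to its dimension. If one applies that inequality
to the subspace left undetermined after each draw and follows its dimension, one
also obtains the bound in our Lemma~\ref{lem:span}. We therefore do not claim that
bound as new. This is the shortest other route to exact recovery that we know. Our
proof replaces both of its ingredients, the evolving random subspace and the
support inequality, by an identity for independent matrices. As that route is
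already short, the saving over it is modest compared with the saving over matrix
concentration. The idea of computing the second moment of a product of random
contractions comes from the randomized Kaczmarz method \citep{SV09}; see also
\citet{HNTW22}.

\medskip\noindent\textbf{Low-Rank Matrix Approximation}\quad
The only proof of the noisy theorem that we know is the original one. It uses
Lemmas 2--11 of \citet{WYZ18}, which include matrix Chernoff, two vector
concentration bounds and three Gaussian estimates. Its incoherence step, their
Lemma 4, is close to arguments of \citet{KS13} and \citet{WS15}. That lemma assumes
$d\le m/4$, which is not a hypothesis of the theorem. Its proof also treats a
product $\hat RV$ as Gaussian, although $V$ depends on the Gaussian matrix
$\hat R$. Our symmetry argument needs neither step.

The other ingredients are familiar. The reduction of column sampling to
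approximate matrix multiplication is due to \citet{DKM06}, and the corresponding
analysis of sampled least squares to \citet{DMM08} and \citet{Sarlos06}. Our
sampling inequality is a case of Bernstein's inequality in Hilbert space, which we
reprove with a smooth potential in the manner of \citet{Pinelis94}. Uniformly
random subspaces are known to be incoherent \citep{CR09}, and orthogonal
invariance is a standard tool in Gaussian denoising \citep{SN13}.

\section{Main Results}
We first recall the algorithm and then state its two guarantees.

\subsection{The Algorithm}
Write $M=[\mathbf m_1,\dots,\mathbf m_n]$. For a list $\cO$ of indices, $B_\cO$
consists of the rows of a matrix or vector $B$ listed in $\cO$, with repetitions.
We use $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the
Euclidean or Frobenius inner product, and $\mathbf e_j$ for the coordinate vectors.

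The algorithm of \citet{WYZ18} takes positive integers $r,d,s$ and a distribution
$(p_i)_{i\in[n]}$ with $p_{\min}=\min_ip_i>0$.
\begin{enumerate}
\item Draw $J=(i_1,\dots,i_d)$ independently from $p$, and let $A$ have the columns
$\mathbf m_{i_j}/\sqrt{dp_{i_j}}$. Let $\hat U$ hold the leading $\min(r,\rk A)$
left singular vectors of $A$.
\item For $i\in J$, put $\hat{\mathbf m}_i=\mathbf m_i$. For $i\notin J$, draw a
list $\cO_i$ of $s$ independent uniform indices from $[m]$, and put
\begin{equation}\label{eq:ls}
\hat{\mathbf m}_i=\hat U\bigl(\hat U_{\cO_i}^T\hat U_{\cO_i}\bigr)^{-1}
\hat U_{\cO_i}^T(\mathbf m_i)_{\cO_i}.
\end{equation}
\end{enumerate}
The output is $\hat M=[\hat{\mathbf m}_1,\dots,\hat{\mathbf m}_n]$. A singular
matrix in \eqref{eq:ls} counts as a failure. For convenience we draw $\cO_i$ for
every $i\in[n]$. The matrix $M$, the list $J$ and the family $(\cO_i)_i$ are
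independent. The lists $\cO_i$ may depend on one another in any way, and in
particular they may coincide.

\subsection{Theoretical Guarantees}
For a rank-$r$ matrix with compact singular value decomposition
$\bar U\bar\Sigma\bar V^T$, the incoherence is
\[
\mu(r)=\max\Bigl(\frac mr\max_{j\in[m]}\|\bar U^T\mathbf e_j\|^2,\
\frac nr\max_{i\in[n]}\|\bar V^T\mathbf e_i\|^2\Bigr)\ge1 .
\]
Throughout, $0<\delta<1$. We begin with the noiseless case.

\begin{thm}\label{thm:exact}
Let $\rk M=r$. If
\[
d\ge\frac{\mu(r)r\ln(2r/\delta)}{np_{\min}}
\qquad\text{and}\qquad s\ge\mu(r)r\ln(2rn/\delta),
\]
then $\hat M=M$ with probability at least $1-\delta$.
\end{thm}
This is Theorem 1 of \citet{WYZ18} with both thresholds divided by $7$. Taking
$p_i=1/n$ and counting at most $md+ns$ observations gives the following.

\begin{cor}
With uniform column sampling, $O(\mu(r)rn\ln(2n/\delta))$ observed entries suffice
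for exact recovery with probability at least $1-\delta$.
\end{cor}

We turn to the noisy case $M=C+R$. Here $\bar U$ and $\mu(r)$ refer to the rank-$r$
matrix $C$, and $M_r$ is a best rank-$r$ approximation of $M$. For any nonzero
matrix $X=[\mathbf x_1,\dots,\mathbf x_N]$, put
$\mu(X)=N\max_i\|\mathbf x_i\|^2/\|X\|_F^2\ge1$.

\begin{thm}\label{thm:noisy}
Let $M=C+R$, where $\rk C=r\le m/4$ and $R$ has independent
$\mathcal N(0,\sigma^2)$ entries. Let $p_i=1/n$, $0<\epsilon\le1$ and
$\ell=\ln(9n/\delta)$. Provided that
\begin{equation}\label{eq:sizes}
d\ge\frac{48\,r\mu(M)\ln(9/\delta)}{\epsilon^2}
\qquad\text{and}\qquad
s\ge\frac{800\,r\,(r\mu(r)+\ell)\,\ell}{\epsilon},
\end{equation}
with probability at least $1-\delta$ we have
\[
\|M-\hat M\|_F^2\le\|M-M_r\|_F^2+\epsilon\|M\|_F^2 .
\]
\end{thm}
Since $\mu(M)$ is random, the condition on $d$ has two readings, and we prove both.
Either $d$ is fixed and the probability is conditional on \eqref{eq:sizes}, or $d$
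is a function of $\mu(M)$ chosen to satisfy \eqref{eq:sizes}.

Theorem~\ref{thm:noisy} contains Theorem 2 of \citet{WYZ18}, whose proof also takes
$\epsilon\le1$ and writes $\ln(1/\delta)$ for the order of $\ln(2/\delta)$. Our
threshold for $d$ has the same order as theirs. Our threshold for $s$ is smaller
than their $r^2\mu(r)\ln^2(2rn/\delta)/\epsilon$ by a factor of order
$\min(r\mu(r),\ell)$. Their hypothesis $\ln(2n/\delta)\le m/64$ is not needed.

\section{Analysis}
We deduce Theorem~\ref{thm:exact} from one lemma and Theorem~\ref{thm:noisy} from
two others. All three are proved in Appendix~\ref{app}.

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{lem}\label{lem:span}
Let $W\in\R^{N\times r}$ have rows $\mathbf w_1^T,\dots,\mathbf w_N^T$ and satisfy
$W^TW=I$. Let $\cO$ be a list of $t$ independent draws from a positive distribution
$(q_i)_{i\in[N]}$. If $\lambda>0$ and $\lambda\|\mathbf w_i\|^2\le q_i$ for all $i$,
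then
\[
\Pr[\rk W_\cO<r]\le re^{-\lambda t}.
\]
\end{lem}
Apply the lemma to $\bar V$ and $J$ with $\lambda=np_{\min}/(r\mu(r))$, and to
$\bar U$ and each $\cO_i$ with $\lambda=1/(r\mu(r))$. Except with probability at
most $\delta/2+n\cdot\delta/(2n)=\delta$, the matrices $\bar V_J$ and
$\bar U_{\cO_1},\dots,\bar U_{\cO_n}$ all have rank $r$.

Suppose that they do. Up to rescaling its columns, $A$ equals
$\bar U\bar\Sigma(\bar V_J)^T$, so $\hat U$ and $\bar U$ are bases of the same
space. Hence each $\hat U_{\cO_i}$ has rank $r$, and each $\mathbf m_i$ has the form
$\hat U\mathbf b_i$. Substituting in \eqref{eq:ls} gives
$\hat{\mathbf m}_i=\hat U\mathbf b_i=\mathbf m_i$. \qed

\subsection{Proof of Theorem \ref{thm:noisy}}
All probabilities in this proof and in Lemma~\ref{lem:coh} are conditional on the
value of $d$ and on \eqref{eq:sizes}. The conditioning event is determined by
$\mu(M)$. Let $P=\hat U\hat U^T$, and let $\Pi_i$ be the orthogonal projector onto
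the span of $\mathbf m_i$ and the columns of $\hat U$.

\begin{lem}\label{lem:sample}
Let $X=[\mathbf x_1,\dots,\mathbf x_N]\ne0$ be fixed, and let $i_1,\dots,i_t$ be
independent and uniform in $[N]$. For $0<\eta\le1$,
\[
\Pr\Bigl[\Bigl\|\frac Nt\sum_{j=1}^t\mathbf x_{i_j}\mathbf x_{i_j}^T-XX^T\Bigr\|_F
>\eta\|X\|_F^2\Bigr]\le\exp\Bigl(1-\frac{t\eta^2}{6\mu(X)}\Bigr).
\]
\end{lem}

\begin{lem}\label{lem:coh}
Let $K=22(r\mu(r)+\ell)$. With probability at least $1-\delta/3$, we have
$m\|\Pi_i\mathbf e_j\|^2\le K$ for all $i\in[n]$ and $j\in[m]$.
\end{lem}

\paragraph{The column space.}
Given $M$, apply Lemma~\ref{lem:sample} with $X=M$, $t=d$ and
$\eta=\epsilon/\sqrt{8r}$. Except with probability at most $e\delta/9<\delta/3$, it
gives $\|MM^T-AA^T\|_F\le\eta\|M\|_F^2$. Let $P_*$ be the rank-$r$ orthogonal
projector with $P_*M=M_r$. Since $\langle P,AA^T\rangle$ is the sum of the $r$
largest eigenvalues of $AA^T$, we have $\langle P_*-P,AA^T\rangle\le0$. Also
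$\|P_*-P\|_F^2\le2r$. By Cauchy--Schwarz,
\begin{equation}\label{eq:col}
\begin{split}
\|(I-P)M\|_F^2-\|M-M_r\|_F^2&=\langle P_*-P,MM^T\rangle\\
&\le\langle P_*-P,MM^T-AA^T\rangle\le\frac\epsilon2\|M\|_F^2 .
\end{split}
\end{equation}

\paragraph{The remaining columns.}
Fix $M$ and $J$ for which the conclusion of Lemma~\ref{lem:coh} holds, and put
$\gamma=\sqrt{\epsilon/3}$. We claim that for each $i$, except with probability at
most $\delta/(3n)$,
\begin{equation}\label{eq:inner}
\Bigl|\frac ms\langle\mathbf x_{\cO_i},\mathbf y_{\cO_i}\rangle
-\langle\mathbf x,\mathbf y\rangle\Bigr|\le\gamma\|\mathbf x\|\|\mathbf y\|
\quad\text{for all $\mathbf x,\mathbf y$ in the range of $\Pi_i$.}
\end{equation}
Let $k=\rk\Pi_i=\|\Pi_i\|_F^2\le2r$. The claim is trivial if $k=0$. Otherwise
$\mu(\Pi_i)\le K/k$, and Lemma~\ref{lem:sample} with $X=\Pi_i$, $t=s$ and
$\eta=\gamma/k$ gives
\[
\Bigl\|\frac ms\sum_{j\in\cO_i}\Pi_i\mathbf e_j\mathbf e_j^T\Pi_i-\Pi_i\Bigr\|_F
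\le\gamma,
\]
except with probability at most
$\exp(1-s\epsilon/(36rK))\le e^{1-\ell}<\delta/(3n)$. Multiplying this matrix by
$\mathbf x^T$ on the left and $\mathbf y$ on the right yields \eqref{eq:inner}.

Let $i\notin J$. Taking $\mathbf x=\mathbf y$ in \eqref{eq:inner} shows that
$\hat U_{\cO_i}$ has full column rank, so \eqref{eq:ls} is defined. The error
$\mathbf h=\mathbf m_i-\hat{\mathbf m}_i$ lies in the range of $\Pi_i$ and satisfies
the normal equations $\hat U_{\cO_i}^T\mathbf h_{\cO_i}=0$. Thus \eqref{eq:inner}
with $\mathbf x=P\mathbf h$ and $\mathbf y=\mathbf h$ reads
$\|P\mathbf h\|^2\le\gamma\|P\mathbf h\|\|\mathbf h\|$, and so
\[
\|\mathbf h\|^2=\|(I-P)\mathbf m_i\|^2+\|P\mathbf h\|^2
\le\|(I-P)\mathbf m_i\|^2+\frac\epsilon3\|\mathbf h\|^2 .
\]
The columns in $J$ have no error, and $(1-\epsilon/3)^{-1}\le1+\epsilon/2$. Summing
over the columns gives
\[
\|M-\hat M\|_F^2\le\Bigl(1+\frac\epsilon2\Bigr)\|(I-P)M\|_F^2
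\le\|(I-P)M\|_F^2+\frac\epsilon2\|M\|_F^2 .
\]
Together with \eqref{eq:col}, this is the asserted bound. The total failure
probability is at most $\delta/3+\delta/3+n\cdot\delta/(3n)=\delta$. \qed

\section{Conclusion}
We have reproved both guarantees of \citet{WYZ18} by elementary means. Exact
recovery follows from the second moment of a product of independent contractions.
The noisy bound follows from rotation invariance and one sampling inequality, used
once for columns and once for rows. In both cases the shorter proof also lowers
the required number of observations.

\appendix
\section{Supplementary Analysis}\label{app}
Here we prove the three lemmas. No result from the references is used.

\subsection{Proof of Lemma \ref{lem:span}}
By hypothesis, $I-\lambda\mathbf w_i\mathbf w_i^T/q_i$ has a positive semidefinite
square root $B_i$, and $\sum_iq_iB_i^2=(1-\lambda)I$. For $\cO=(i_1,\dots,i_t)$, put
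$T=B_{i_t}\cdots B_{i_1}$. Averaging over $i_t,\dots,i_1$ in turn gives
\[
\E\,T^TT=(1-\lambda)^tI .
\]
If $\rk W_\cO<r$, some unit vector is orthogonal to every sampled $\mathbf w_i$.
Each factor of $T$ fixes it, so $\tr T^TT\ge1$. By Markov's inequality, this has
probability at most $r(1-\lambda)^t\le re^{-\lambda t}$. \qed

\subsection{Proof of Lemma \ref{lem:sample}}
Scale so that $\|X\|_F=1$, and write $\kappa=\mu(X)$. The matrices
$\xi_j=N\mathbf x_{i_j}\mathbf x_{i_j}^T-XX^T$ are independent and centered, with
\[
\|\xi_j\|_F\le\kappa+1\le2\kappa,\qquad
\E\|\xi_j\|_F^2\le N\sum_i\|\mathbf x_i\|^4\le\kappa .
\]
Let $\varphi(Z)=(1+\|Z\|_F^2)^{1/2}$. For $\|Y\|_F\le1$, the increment
$u=\varphi(Z+Y)-\varphi(Z)$ satisfies $|u|\le\|Y\|_F$ by the triangle inequality. It
also satisfies $u\le\langle Z,Y\rangle/\varphi(Z)+\|Y\|_F^2/2$ by concavity of the
square root. Therefore
\[
e^u\le1+u+u^2\le1+\frac{\langle Z,Y\rangle}{\varphi(Z)}+\frac32\|Y\|_F^2 .
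\]
Put $\theta=\eta/(3\kappa)$, and take $Z=\theta(\xi_1+\dots+\xi_{j-1})$ and
$Y=\theta\xi_j$, so that $\|Y\|_F\le1$. Given $Z$, the inner product has mean zero,
and hence $\E[e^u\mid Z]\le\exp(3\theta^2\kappa/2)$. Since $\varphi(0)=1$, induction
on $j$ gives
\[
\E\exp\Bigl(\theta\Bigl\|\sum_{j=1}^t\xi_j\Bigr\|_F\Bigr)
\le\E\exp\varphi\Bigl(\theta\sum_{j=1}^t\xi_j\Bigr)
\le\exp\Bigl(1+\frac32t\theta^2\kappa\Bigr).
\]
By Markov's inequality, the event $\|\sum_j\xi_j\|_F>t\eta$ has probability at most
$\exp(1+\frac32t\theta^2\kappa-t\theta\eta)=\exp(1-t\eta^2/(6\kappa))$. \qed

\subsection{Proof of Lemma \ref{lem:coh}}
Fix $J$. Almost surely, $P$ is uniquely determined by $A$. Indeed, if $\sigma=0$, it
projects onto the range of $A$. If $\sigma>0$, the distinct sampled columns have a
joint density, so the nonzero singular values of $A$ are almost surely distinct.

Let $L$ be the column space of $C$, and let $Q$ be an orthogonal matrix that fixes
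$L$ pointwise. Then $QM=C+QR$ has the same law as $M$. This remains true under our
conditioning, because $\mu(QM)=\mu(M)$. Replacing $M$ by $QM$ replaces $\Pi_i$ by
$Q\Pi_iQ^T$. Hence $\|\Pi_i\mathbf x\|$ has the same law for every fixed unit vector
$\mathbf x\in L^\perp$.

Let $\mathbf g$ be a standard Gaussian vector in $L^\perp$, independent of $M$. By
the preceding paragraph, $\|\Pi_i\mathbf g\|$ has the same law as
$\|\mathbf g\|\,\|\Pi_i\mathbf x\|$. Since $\E\|\mathbf g\|^2=m-r$, Jensen's
inequality in $\mathbf g$ gives
\[
\E\,e^{(m-r)\|\Pi_i\mathbf x\|^2/4}\le\E\,e^{\|\Pi_i\mathbf g\|^2/4}
\le2^{(r+1)/2}\le e^r .
\]
For the middle inequality, condition on $\Pi_i$. The covariance of $\Pi_i\mathbf g$
then has at most $r+1$ nonzero eigenvalues, each at most $1$, and
$\E e^{z^2/4}=\sqrt2$ for $z\sim\mathcal N(0,1)$.

Now use Markov's inequality and $m-r\ge3m/4$. For each fixed $\mathbf x\in L^\perp$
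of norm at most $1$, except with probability at most $e^{-2\ell}$,
\[
m\|\Pi_i\mathbf x\|^2\le\frac{16}3(r+2\ell).
\]
Apply this to $\mathbf x=(I-\bar U\bar U^T)\mathbf e_j$ for all $i$ and $j$. Except
with probability at most $mne^{-2\ell}\le\delta/3$, we obtain
\[
m\|\Pi_i\mathbf e_j\|^2\le2m\|\bar U^T\mathbf e_j\|^2+2m\|\Pi_i\mathbf x\|^2
\le2r\mu(r)+\frac{32}3(r+2\ell)\le K
\]
simultaneously for all $i$ and $j$. \qed

\end{document}
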